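# A Tower-of-Exponentials Learning Time for Neural Critics in Finite Horizon Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite horizon actor-critic methods keep one critic per stage and train all of them together by temporal difference (TD) learning. No critic bootstraps from itself, so one expects them to settle in turn, at a cost polynomial in the horizon $H$. This is true for linear critics. We ask what the cost is for neural critics, and show that it can be a tower of exponentials of height $H$. Our example has four equally likely states, on-policy data, and a tanh network with three weights that represents the true value function exactly. The estimates converge to the true values, but the first critic stays wrong for a tower of episodes. We determine the height of the tower up to an additive constant. With Monte Carlo targets, the same networks learn from the same initial weights at a cost independent of $H$. In a constrained problem, the delay can hold the Lagrange multiplier at zero for a tower of episodes, whatever the policy does.

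## I. Introduction

TD learning with a nonlinear function approximator can diverge, even on-policy [2]. Finite horizon problems appear to avoid this difficulty. Each stage has its own value function, which is fitted to the one after it, so there is no feedback loop. Guin and Bhatnagar [1] use this structure in an actor-critic algorithm for finite horizon constrained Markov decision processes (MDPs). Their convergence analysis treats linear critics. They also propose, without analysis, a version with a separate tanh network for each stage.

In this paper, we ask how long such a chain of neural critics takes to learn a value function that each network could easily learn alone. The closest earlier work is by De Asis et al. [3]. They prove convergence of fixed-horizon TD with general approximators, assuming that the learner fits every fixed target to a given accuracy and makes a minimum amount of progress per step. They give no rate. Chains of linear value functions are studied in [4]. Guarantees for neural TD are available for homogeneous or well-conditioned approximators [5], for wide networks [6], [7], and recently for concurrently trained critics in a particular finite horizon model [8].

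The known lower bounds of exponential type that are nearest to ours concern control. On-policy Q-learning can take time exponential in $H$ on a tree with exponentially many states [9]. Softmax policy gradient can take time doubly exponential in the effective horizon [10]. Our example involves no control, and every state has probability $1/4$ at every stage. To our knowledge, it gives the first super-exponential lower bound for a convergent on-policy TD method.

The idea of a sequence of plateaus, each longer than the last, appears in [10], [11]. Loss of plasticity under changing targets [12] and the spreading of approximation errors by TD [13] have both been observed in practice. We show how the two effects can compound along the horizon.

### Our contributions:

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$.

1. For every non-increasing Robbins–Monro step-size sequence bounded by one, we give a four-state problem and a box of initial weights, both independent of $H$. With high probability, the first critic has error at least $0.9$ at one state for $\operatorname{tow}(H)$ episodes (Theorem 3). The result concerns the stochastic recursion itself.
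2. We show that all the critics nevertheless converge to the true values, with cumulative squared error at most $\operatorname{tow}(H+O(1))$ (Theorem 4). On the same problem, this error is $O(H)$ for linear critics and $O(1)$ for neural critics with Monte Carlo targets.
3. We show that the learning time exceeds every fixed iterated exponential of $H$ even under Gaussian initialization (Remark 2).
4. We give a strictly feasible constrained problem on which the multiplier update of [1] ignores the constraint for $\operatorname{tow}(H-1)$ episodes (Theorem 5).

## II. The framework and problem formulation

Consider an MDP with finitely many states and actions, and stages $h=0,\dots,H$. Fix a possibly non-stationary Markov policy $\pi$, with value functions $V^\pi_h$. Episodes $n=0,1,\dots$ are generated independently under $\pi$. Let $s_h(n)$ and $r_h(n)$ be the state and reward at stage $h$ of episode $n$. The reward may also stand for a constraint cost.

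The critic at stage $h$ is a function $f_h(v_h,s)$ with its own weights $v_h$. We set $f_{H+1}=0$. After each episode, all the critics are updated by

$$
\begin{aligned}
y_h(n)&=r_h(n)+f_{h+1}(v_{h+1}(n),s_{h+1}(n)),\\
v_h(n+1)&=v_h(n)+a(n)\big[y_h(n)-f_h(v_h(n),s_h(n))\big]\nabla_v f_h(v_h(n),s_h(n)).
\end{aligned}\tag{1}
$$

For linear $f_h$, this is the critic recursion of [1]. For networks, it is stochastic gradient descent on the critic losses of [1] with one episode per batch.

**Assumption 1.** The step-sizes $a(n)\in(0,1]$ are non-increasing, with $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$.

Put $t(n)=\sum_{i<n}a(i)$ and $\sigma=1+\sum_n a(n)^2$. Then $t(n)\le n$, and monotonicity gives

$$a(n)\,(1+t(n))\le\sigma.\tag{2}$$

We measure the cost of learning by the cumulative error

$$E_h=\sum_{n\ge0}a(n)\big[f_h(v_h(n),s_h(n))-V_h^\pi(s_h(n))\big]^2,\qquad E_{H+1}=0.$$

The following preliminary result shows that errors only add up along a chain of linear critics. It uses the energy argument familiar from least mean squares filtering [14] and from worst-case analyses of TD [15].

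**Theorem 1.** *Let $f_h(v,s)=v^T\phi_h(s)$ with $\|\phi_h(s)\|^2\le1/2$, and suppose that $V^\pi_h=f_h(v_h^*,\cdot)$ for all $h$. Let $R$ be the total reward of an episode. Under Assumption 1,*

$$\mathbb E[E_h]\le\sum_{j=h}^H\|v_j(0)-v_j^*\|^2+\operatorname{Var}(R)\sum_n a(n)^2 .$$

*Proof.* In episode $n$, let $X$ and $X'$ be the prediction errors at stages $j$ and $j+1$. Let $\xi_j=r_j+V^\pi_{j+1}(s_{j+1})-V^\pi_j(s_j)$, with $V^\pi_{H+1}=0$. The TD error is $X'-X+\xi_j$. Writing $a=a(n)\le1$, the increment of $\|v_j-v_j^*\|^2$ is at most

$$2aX(X'-X+\xi_j)+a^2\big[(X'-X)^2+\xi_j^2\big]\le a(X'^2-X^2)+2aX\xi_j+a^2\xi_j^2 .$$

Since $\mathbb E[X\xi_j]=0$, summing over $n$ gives

$$\mathbb E[E_j]\le\mathbb E[E_{j+1}]+\|v_j(0)-v_j^*\|^2+\mathbb E[\xi_j^2]\sum_n a(n)^2.$$

The $\xi_j$ are martingale differences with sum $R-V_0^\pi(s_0)$, so $\sum_j\mathbb E[\xi_j^2]\le\operatorname{Var}(R)$. Now sum over $j\ge h$. ∎

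## III. A Neural Critic for a Four-State Finite Horizon MDP

Let $\varepsilon>0$ be a small constant, and put $G=\varepsilon^{-4}$ and $\eta=\varepsilon^5$. The states are $0,1,2,3$, and the initial state is uniform. Whatever the action, the state moves along the cycle

$$2\to3\to1\to0\to2 .$$

All rewards are zero, so $V_h^\pi=0$. The states are presented to the network as points of the plane:

$$x(0)=(0,0),\quad x(1)=(\eta,0),\quad x(2)=(2\eta,0),\quad x(3)=(0,1).$$

Each stage has its own copy of the network

$$f(v,s)=\tanh\!\big(\gamma\tanh(\omega x_1(s)+q\,x_2(s))\big),\qquad v=(\gamma,\omega,q).$$

We call $\gamma$ the gain. Every $v=(\gamma,0,0)$ represents the true value function. The box of initial weights is

$$\mathcal B=[G,2G]\times[-1,1]\times[1,2].$$

Write $u=\eta\omega$ and $\zeta=\gamma u$. At state $0$, both $f$ and its gradient vanish. At the other states $f(v,s)=\tanh z_s$, where

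$$z_1=\gamma\tanh u,\qquad z_2=\gamma\tanh 2u,\qquad z_3=\gamma\tanh q .$$

For an update at state $s$ with target $y$, put $m=a(n)(y-\tanh z_s)\operatorname{sech}^2z_s$. Recursion (1) becomes

$$
\begin{aligned}
s\in\{1,2\}:&\quad \Delta\gamma=m\tanh(su),&&\Delta u=\eta^2m\gamma s\operatorname{sech}^2(su),&&\Delta q=0,\\
s=3:&\quad \Delta\gamma=m\tanh q,&&\Delta u=0,&&\Delta q=m\gamma\operatorname{sech}^2q .
\end{aligned}\tag{3}
$$

We call a sequence of targets *admissible* if $y=0$ at state $1$, $|y|\le1$ at state $2$, and $|y|\le2$ at state $3$. In that case $|m|\le3a(n)\operatorname{sech}^2z_s$. The targets in (1) are admissible, whatever the weights of the next stage.

The analysis rests on the function

$$Q=\gamma^2-\frac{\sinh^2 2u}{4\eta^2}-\sinh^2q .$$

Substituting (3), its first-order change is zero at states $2$ and $3$, for every target. At state $1$, the change is $2\gamma m\tanh u\,(1-\cosh2u)$, and the target is zero. So in all cases the first-order change of $Q$ equals

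$$J=4a(n)\,\mathbf 1\{s=1\}\;z_1\tanh z_1\operatorname{sech}^2z_1\,\sinh^2u\;\ge0 .\tag{4}$$

Conserved quantities of this form are known for gradient flow on two-layer networks with whitened inputs [16]. Here the two collinear inputs turn the conserved quantity into a monotone one.

**Remark 1.** The mechanism is as follows. While critic $h+1$ is wrong at state $3$, critic $h$ receives target $0$ at input $\eta$ and a target near $1$ at input $2\eta$. It can improve this fit by raising its gain, which grows like $t^{1/4}$. By (4), the gain does not come back down when the targets become correct. A large gain saturates the output at state $3$, and correcting that error takes time exponential in the gain. A delay $T$ at one stage therefore causes a delay $\exp(cT^{1/4})$ at the stage before it.

## IV. Convergence Analysis

Fix step-sizes satisfying Assumption 1 and a number $\delta\in(0,1)$. The positive constants $c,C$ depend only on the step-sizes and may change from line to line. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the horizon, stage, episode, initial weights in $\mathcal B$ and admissible targets. We take $\varepsilon$ sufficiently small in terms of $\delta$ and the step-sizes. **In particular, $\varepsilon$ does not depend on $H$.**

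We first isolate the randomness. Divide the episodes into blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$ as follows. Put $n_0=0$, $\tau_j=t(n_j)$ and

$$L_j=\varepsilon^{-1}(1+\tau_j/G^4)^{-1/2}.$$

Let $n_{j+1}$ be the least $n$ with $t(n)\ge\tau_j+L_j$, and let $\ell_j=\tau_{j+1}-\tau_j$. By (2),

$$L_j/a(n_j)\ge(1+\tau_j)^{1/2}/(\sigma\varepsilon)\ge1.$$

Hence $L_j\le\ell_j\le2L_j\le2/\varepsilon$. Let $\Omega$ be the event that

$$\Big|\sum_{n\in I_j}a(n)\mathbf 1\{s_0(n)=s\}-\frac{\ell_j}4\Big|\le\varepsilon^{1/4}\ell_j\quad\text{for all }j\text{ and }s.\tag{5}$$

Since $\ell_j\ge(1+\tau_j)^{-1/2}$, the quantity $(1+\tau_j)^{3/2}$ grows by at least one per block. Also $\sum_{n\in I_j}a(n)^2\le a(n_j)\ell_j$. Hoeffding's inequality therefore gives

$$\Pr(\Omega^c)\le8\sum_{j\ge0}\exp\Big(-\frac{2\sqrt\varepsilon\,\ell_j}{a(n_j)}\Big)\le8\sum_{j\ge0}\exp\Big(-\frac{2(1+j)^{1/3}}{\sigma\sqrt\varepsilon}\Big)\le\delta .$$

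The state $s_h(n)$ is a fixed permutation of $s_0(n)$. So on $\Omega$, (5) holds at every stage and for every $H$. **All the theorems below hold on the single event $\Omega$**, and their proofs are deterministic.

We also record a saturation estimate. We have $2\tanh(1/2)>0.92$ and $\operatorname{sech}^2z\le4e^{-2z}$. Thus, whenever $\gamma\ge G/2$ and $q\ge1/2$,

$$f(v,3)\ge0.9,\qquad 3\gamma^2\operatorname{sech}^2z_3\le e^{-0.9\gamma},\qquad|\Delta q|\le a(n)e^{-0.9\gamma}.\tag{6}$$

The next result describes one critic, so we omit the stage index. Define

$$Z(n)=\sum_{i<n,\ s(i)=1}a(i)\zeta(i)^4 .$$

**Theorem 2.** *Let a critic start in $\mathcal B$ and receive admissible targets. Suppose that $|q(n)|\le3$ for all $n<N$, where $N\le\infty$. Then for all $n<N$:*

*(a) $|\zeta(n)|\le2$ and $\gamma(n)\ge G/2$.*

*(b) $G^4/2+cZ(n)\le\gamma(n)^4\le17G^4+CZ(n)$.*

*(c) $a(n)\gamma(n)^2\big(\eta^2+\operatorname{sech}^2z_3(n)\big)=o(1)$.*

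*(d) If $n'\le n$, and every target at state $2$ before episode $n'$ is at least $1/2$, then $\gamma(n)^4\ge G^4/3+c\,t(n')$.*

*Proof.* Parts (a) and (b) hold at $n=0$, where $|\zeta|\le2\varepsilon$. Assume that they hold at all $i\le n$. We derive (c) at these indices, and then prove (a) and (b) at $n+1$ if $n+1<N$.

*Step 1: the updates are small.* Since $Z(i)\le16t(i)$, part (b) gives

$$\gamma(i)^2\le CG^2(1+t(i)/G^4)^{1/2}.\tag{7}$$

By (2) and $\eta G=\varepsilon$, it follows that $a(i)\eta^2\gamma(i)^2\le C\varepsilon^2$.

While $t(i)\le G^5$, (6) shows inductively that $q$ has moved by at most $G^5e^{-0.45G}<1/2$. In this range, therefore,

$$\gamma^2\operatorname{sech}^2z_3\le e^{-0.45G}.\tag{8}$$

When $t(i)>G^5$, (2) and (7) give $a(i)\gamma(i)^2\le Ct(i)^{-1/2}=o(1)$. This proves (c).

*Step 2: $\zeta$ stays bounded.* Put $F_s(\zeta,y)=s(y-\tanh s\zeta)\operatorname{sech}^2(s\zeta)$ for $s=1,2$, and $F_0=F_3=0$. We have

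$$\Delta\zeta=\gamma\Delta u+u\Delta\gamma+\Delta\gamma\Delta u.$$

Since $|u|\le4/G$, we have $z_s=s\zeta(1+o(1))$ for $s=1,2$. The last two terms above are $O(a(i)/\gamma)$ and $O(a(i)\eta^2\gamma)$. As $\eta^2G^3=\varepsilon^{-2}$, both are $o(1)\,a(i)\eta^2\gamma^2$. Hence

$$\Delta\zeta=a(i)\eta^2\gamma^2\big[F_{s(i)}(\zeta,y(i))+o(1)\big].\tag{9}$$

By (7) and $\ell_j\le2L_j$, the sum of $a(i)\eta^2\gamma(i)^2$ over the indices $i\le n$ of any one block is $O(\varepsilon)$. So within a block, $\zeta$ moves by $O(\varepsilon)$, while $\gamma$ moves by at most $6/\varepsilon=o(1)G$. Summing (9) over a completed block and using (5), we obtain

$$\zeta(n_{j+1})-\zeta(n_j)=\tfrac14\ell_j\eta^2\gamma(n_j)^2\big[F(\zeta(n_j),\bar y_j)+o(1)\big].\tag{10}$$

Here $\bar y_j\in[-1,1]$ is the step-size weighted average of the block's targets at state $2$, and

$$F(\zeta,y)=-\tanh\zeta\operatorname{sech}^2\zeta+2(y-\tanh2\zeta)\operatorname{sech}^22\zeta .$$

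For $\zeta\in[1,2]$ and $|y|\le1$,

$$F(\zeta,y)\le-\tanh2\operatorname{sech}^22+2(1-\tanh2)\operatorname{sech}^22<-0.06.$$

Also $F(-\zeta,-y)=-F(\zeta,y)$. A block that starts with $1\le|\zeta|\le3/2$ therefore decreases $|\zeta|$. A block that starts with $|\zeta|<1$ ends with $|\zeta|\le1+O(\varepsilon)$. So $|\zeta|\le3/2$ at the start of each block, and $|\zeta(n+1)|\le2$.

*Step 3: the gain.* Since $|\Delta\gamma|\le3$, we have $\gamma(n+1)\ge G/3$. At all indices up to $n+1$, we thus have $|u|\le6/G$ and $|q|\le3$. Consequently,

$$Q=\gamma^2-O(\varepsilon^{-2})=(1+o(1))\gamma^2.\tag{11}$$

The first-order change of $Q$ in episode $i\le n$ is the term $J_i$ of (4). By (3), the Taylor remainder is at most

$$C\big[(\Delta\gamma)^2+\eta^{-2}(\Delta u)^2+(\Delta q)^2\big]\le Ca(i)^2\gamma^2\big[G^{-2}+\eta^2+\operatorname{sech}^4z_3\big].$$

By (8) and (11), this is $O(\kappa_i)Q(i)$, where

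$$\kappa_i=a(i)^2\big(\varepsilon+\mathbf 1\{t(i)>G^5\}\big),\qquad\sum_{i\ge0}\kappa_i=o(1).$$

So $Q(i+1)=(1+O(\kappa_i))Q(i)+J_i$.

By (4), (11) and $|\zeta|\le2$, the product $J_iQ(i)$ lies between $c$ and $C$ times $Z(i+1)-Z(i)$. In particular $J_i\le Q(i)$. Squaring gives

$$Q(i+1)^2=(1+O(\kappa_i))Q(i)^2+J_i',$$

where $J_i'$ also lies between $c$ and $C$ times $Z(i+1)-Z(i)$. These two constants are absolute, so the induction does not change them.

Every product of consecutive factors $1+O(\kappa_i)$ is $1+o(1)$. Iterating, and using (11) and $G^4\le\gamma(0)^4\le16G^4$, we obtain (b) at $n+1$. Since $\gamma(n+1)>0$, this also gives $\gamma(n+1)\ge G/2$. The induction is complete.

*Step 4: proof of (d).* Let $y\ge1/2$. For $\zeta\in[-2,0]$ we have $F\ge\operatorname{sech}^24$. For $\zeta\in[0,0.1]$ we have $F\ge-0.1+2(0.3)(0.96)$. By (10), each block that is completed before $n'$ and starts with $\zeta\le0.1$ raises $\zeta$ by at least $c\varepsilon^2\ell_j$.

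Hence, unless $t(n')\le C\varepsilon^{-2}$, some block with $\tau_j\le C\varepsilon^{-2}$ starts with $\zeta>0.1$. From then until $n'$, we have $\zeta\ge0.1-O(\varepsilon)\ge0.05$. By (5), each completed block in this period adds at least $(0.05)^4\ell_j/5$ to $Z$. In either case,

$$Z(n)\ge Z(n')\ge c\,t(n')-C\varepsilon^{-2}.$$

Part (d) now follows from (b), because $\varepsilon^{-2}=o(1)G^4$. ∎

We now connect the stages. Taking $h=0$ and $k=H$ in the next theorem gives our main lower bound.

**Theorem 3.** *Suppose that the critics at stages $h,\dots,h+k$ start in $\mathcal B$. The other initial weights may be arbitrary. Then*

$$f(v_h(n),3)-V_h^\pi(3)\ge0.9\quad\text{whenever }t(n)\le\operatorname{tow}(k).$$

*In particular, this holds for all $n\le\operatorname{tow}(k)$. Moreover, $E_h\ge\operatorname{tow}(k)$.*

*Proof.* For $h\le j\le h+k$, let $N_j$ be the first $n$ with $|q_j(n)-q_j(0)|>1/2$, and let $T_j=t(N_j)$. Both are infinite if there is no such $n$. Set $N_{h+k+1}=T_{h+k+1}=0$.

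Theorem 2 applies to stage $j$ with $N=N_j$. By (6), $f(v_j(n),3)\ge0.9$ for $n<N_j$. State $2$ is followed by state $3$. So all targets of stage $j$ at state $2$ before episode $N_{j+1}$ are at least $0.9$. Theorem 2(d) then gives, for $n<N_j$,

$$\gamma_j(n)^4\ge G^4/3+c\min\{t(n),T_{j+1}\}.$$

The fourth root of a sum is at least the average of the two fourth roots. Hence, for a constant $c_1\in(0,1]$,

$$0.9\,\gamma_j(n)\ge G/3+c_1\min\{t(n),T_{j+1}\}^{1/4}.$$

If $N_j$ is finite, summing the bound on $|\Delta q|$ in (6) gives

$$\frac12<\sum_{n<N_j}a(n)e^{-0.9\gamma_j(n)}\le e^{-G/3}\Big[\sum_{n\ge0}a(n)e^{-c_1t(n)^{1/4}}+T_je^{-c_1T_{j+1}^{1/4}}\Big].$$

The infinite sum is at most $C$, by comparison with an integral, since $a(n)\le1$. Therefore

$$T_j\ge\exp\big(G/4+c_1T_{j+1}^{1/4}\big).\tag{12}$$

This also holds when $N_j=\infty$. Put $X_j=c_1T_j^{1/4}/4$. Then (12) gives

$$X_j\ge(c_1/4)e^{G/16}e^{X_{j+1}}\ge Ge^{X_{j+1}}.\tag{13}$$

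Starting from $X_{h+k+1}=0$, we get $T_h\ge X_h\ge G\operatorname{tow}(k)$. This proves the first claim.

By (5), state $3$ receives at least a fifth of the step-size mass of each block completed before $N_h$. Hence $E_h\ge(0.81/5)(T_h-2/\varepsilon)\ge\operatorname{tow}(k)$. ∎

**Remark 2 (random initialization).** Let the $v_h(0)$ be i.i.d. with an everywhere positive density, such as a Gaussian, and independent of the episodes. Let $p\in(0,1)$ be the probability of $\mathcal B$, and put

$$k=\Big\lfloor\frac{\log H}{2\log(1/p)}\Big\rfloor.$$

There are $\lfloor(H+1)/(k+1)\rfloor$ disjoint runs of $k+1$ stages. Independently, each starts entirely in $\mathcal B$ with probability at least $pH^{-1/2}$. So such a run exists with probability tending to one as $H\to\infty$. On $\Omega$, some critic then has error at least $0.9$ for $\operatorname{tow}(k)$ episodes. This eventually exceeds every fixed iterated exponential of $H$, although $p$ is very small.

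We next show that the critics do converge, and that the height of the tower is correct.

**Theorem 4.** *Suppose that all the critics start in $\mathcal B$. Then the weights remain bounded, and $f(v_h(n),s)\to V_h^\pi(s)$ for all $h$ and $s$. There is an integer $K$, independent of $H$, such that*

$$\operatorname{tow}(H-h)\le E_h\le\operatorname{tow}(H-h+K).$$

*If the targets in (1) are replaced by Monte Carlo returns, the estimates also converge, and $E_h\le\operatorname{tow}(K)$ for all $h$ and $H$.*

*Proof.* The lower bound is Theorem 3. For the rest, we show by backward induction on $h$ that $|\zeta_h(n)|\le2$ for all $n$ and that $E_h<\infty$. By the induction hypothesis, the targets of stage $h$ satisfy

$$\sum_n a(n)y(n)^2=E_{h+1}<\infty,\qquad|y(n)|\le\tanh2\ \text{ at state }3.$$

Both statements are trivial for $h=H$.

We first check that $|q(n)|\le2$ for all $n$. Suppose that this holds up to $n$. Theorem 2(a) and (c) give $\gamma(n)\ge G/2$ and $|\Delta q|=o(1)$. If $|q(n)|\le1$, then $|q(n+1)|\le2$. Otherwise $|z_3|>2$, so an update at state $3$ moves $q$ towards zero. Thus Theorem 2 applies with $N=\infty$.

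Consider an update at a state $s\ne0$. Let $\nu$ be the inner weight that changes, and $x$ its input. That is, $(\nu,x)=(\omega,s\eta)$ for $s=1,2$, and $(\nu,x)=(q,1)$ for $s=3$. Let

$$D=\partial f/\partial\nu=\gamma x\operatorname{sech}^2(x\nu)\operatorname{sech}^2z_s.$$

Define $\psi(z)=2z/\sinh2z$, with $\psi(0)=1$. Then $z\operatorname{sech}^2z=\psi(z)\tanh z$ and $\operatorname{sech}^2z\le\psi(z)\le1$. Since $|x\nu|\le2$,

$$\nu D=\rho f,\qquad\rho:=\psi(x\nu)\psi(z_s)\in[c\operatorname{sech}^2z_s,\,1].$$

Theorem 2(c) gives $a(n)D^2\le o(1)\operatorname{sech}^2z_s\le\rho$. Therefore

$$\Delta(\nu^2)\le a(n)\rho\big[2f(y-f)+(y-f)^2\big]\le a(n)y^2-a(n)\rho f^2.\tag{14}$$

At states $1$ and $2$, we have $|z_s|\le4$, so $\rho\ge c$. Summing (14) over these updates gives

$$\sum_{n:\,s(n)\in\{1,2\}}a(n)f^2\le C(1+E_{h+1}).$$

At state $1$ we have $\zeta^4\le Cf^2$, so the same bound holds for $\sup_nZ(n)$. Theorem 2(b) then gives $\bar\gamma:=\sup_n\gamma(n)\le C(G+E_{h+1})$.

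At state $3$ we have $\rho\ge ce^{-2\bar\gamma}$. Summing (14) over these updates gives

$$\sum_{n:\,s(n)=3}a(n)f^2\le Ce^{2\bar\gamma}(4+E_{h+1}).$$

So for some $K_0\ge1$ independent of $H$,

$$E_h\le\exp\big(K_0(1+E_{h+1})\big).$$

This completes the induction and shows that the weights are bounded.

Put $Y_h=4K_0(1+E_h)$. Since $Y_{h+1}\ge4K_0$ and $8K_0\le e^{3K_0}$, we have $Y_h\le8K_0e^{Y_{h+1}/4}\le e^{Y_{h+1}}$. The upper bound follows for any $K$ with $\operatorname{tow}(K-1)\ge4K_0$.

By (14), the positive increments of $\omega^2$ and $q^2$ are summable, so both sequences converge. Suppose that one limit is positive. As $\gamma\ge G/2$, the value of $|f|$ at state $1$ or at state $3$ is then eventually bounded away from zero. By (5), each state receives infinite step-size mass, which contradicts $E_h<\infty$. Thus $\omega,q\to0$. Since $\gamma$ is bounded, the estimates tend to zero.

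Finally, all Monte Carlo returns are zero. With these targets, the argument for stage $H$ applies at every stage. ∎

**Remark 3 (shared weights).** Consider ordinary TD(0) on the same cycle, with one network started in $\mathcal B$, independent uniform states, and a discount factor in $[0.6,1)$. Define $N$ and $T$ for this network as in Theorem 3. Before episode $N$, its own targets at state $2$ are at least $0.54$. The derivation of (13) then gives $X\ge Ge^X$, which forces $T=\infty$. So the error at state $3$ persists forever, and $\gamma(n)\to\infty$ by Theorem 2(d). Separate weights for each stage turn this divergence into a finite delay.

**Remark 4 (multi-step targets).** Suppose that the critics use $d$-step targets. Let the state advance along the cycle only at stages divisible by $d$, and stay fixed otherwise. The critics split into $d$ copies of (1). Theorem 4 then holds with $H-h$ replaced by $\lfloor(H-h)/d\rfloor$.

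**Remark 5 (projection).** In [1], the actor and the multipliers are projected onto compact sets, but the critics are not. Suppose that we clip the critic weights to a fixed cube $[-B,B]^3$. Then $\rho$ is bounded below and $D$ is bounded. Clipping does not increase $\nu^2$, so (14) holds after a number of episodes independent of $H$. Hence $E_h\le C_B(1+E_{h+1})$, and the cost in this example is at most exponential in $H$.

We finally consider the Lagrange multiplier. Give the same MDP two actions and arbitrary rewards. Add one constraint, that the expected total cost be at most zero. All costs vanish except at stage $0$ in state $3$, where the two actions cost $1/2$ and $-1/2$. The expected total cost ranges over $[-1/8,1/8]$, so the constraint is nontrivial and strictly feasible. The network represents the cost value functions of every policy exactly.

Let $w_h(n)$ be the weights of the constraint critics, updated by (1) with costs in place of rewards. The multiplier of [1] lies in $[P,0]$ for some $P<0$. With positive step-sizes $\tilde a(n)$, it is updated by

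$$\lambda(n+1)=\min\Big\{0,\ \max\big\{P,\ \lambda(n)-\tilde a(n)f(w_0(n),s_0(n))\big\}\Big\}.$$

**Theorem 5.** *Let $H\ge1$ and $\lambda(0)=0$, and let every $w_h(0)$ lie in $[G,2G]\times[-1,0]\times[-2,-1]$. For any sequence of policies, $\lambda(n)=0$ for all $n\le\operatorname{tow}(H-1)$. During these episodes, the algorithm updates its policy exactly as if there were no constraint.*

*Proof.* The states do not depend on the actions, so $\Omega$ is unaffected by the policies. The network is odd in $(\omega,q)$. Change the signs of these two weights and of the costs. The critics then start in $\mathcal B$ with $u\ge0$, and it suffices to show that the stage $0$ estimates stay nonnegative.

The costs affect only the targets of stage $0$ at state $3$, which have absolute value at most $3/2$. All targets are therefore admissible, and the proof of Theorem 3 applies. It shows that $N_0$ and $N_1$ both exceed $\operatorname{tow}(H-1)$.

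Before episode $\min\{N_0,N_1\}$, stage $0$ has $\gamma>0$ and $q>0$, and its targets at states $1$ and $2$ are nonnegative. If $u\ge0$, then (3) and Theorem 2(c) give

$$\Delta u\ge-4a(n)\eta^2\gamma^2u\ge-u.$$

So $u$ stays nonnegative, and so do all four estimates. With the original signs, $f(w_0(n),s_0(n))\le0$, and the multiplier remains zero. ∎

## V. Conclusions

We determined the learning cost of a chain of neural TD critics on a fixed four-state problem. It is a tower of exponentials of height $H+O(1)$, although the data are on-policy and the true values are representable. Replacing either the networks by linear critics or the TD targets by Monte Carlo returns makes the cost at most linear in $H$. A polynomial finite sample bound for neural finite horizon critics therefore needs more than representability, good state coverage and fast learning of the true values by each network alone. It must also control what the networks learn from the wrong targets they see first.

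Our result is a worst-case statement with large constants. It uses plain stochastic gradient steps, a large initial gain, and a narrow network with a tanh output and no biases. It does not cover the wider networks in the experiments of [1]. It would be of interest to know whether the tower persists at every fixed width, and whether projection or periodic resetting of the critics gives polynomial bounds for a broad class of networks.
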